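# ALMOST SURE EXPANSIONS OF EVERY ORDER FOR GENERALIZED ROBBINS-MONRO PROCESSES

Claude

*Autonomous unpublished manuscript*

Running title: Expansions of Robbins-Monro Processes

**Summary**

Ruppert showed that a consistent recursive estimator with gain $1/n$, random Jacobians and dependent errors differs from a weighted sum of the errors by $O(n^{-1/2-\varepsilon})$, for an unspecified $\varepsilon>0$. We show that this sum is the first term of an almost sure expansion of arbitrary length. Suppose that the recursion is smooth and that the Jacobians and the errors separately obey an $L^2$ maximal inequality. Suppose also that the mean Jacobian is the identity, or is nonresonant with spectrum to the right of $\frac12$. Then the remainder after $m$ terms is of order $(\psi(n)/n)^{(m+1)/2}(\log n)^{\lfloor (m+1)/2\rfloor}$ for every nondecreasing slowly varying $\psi$ with $\sum 1/(n\psi(n))<\infty$. If the series diverges, then for each $m$ the bound fails for some process satisfying all of Ruppert's assumptions. Expansions with explicit polynomial remainders are also obtained for any stable mean Jacobian, under moment bounds that allow infinite variance and long memory. Two applications to recursive estimation are given.

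**1. Introduction.** The procedure of Robbins and Monro (1951) finds the root of one fixed regression function. In recursive estimation each observation usually brings a new function, and the estimates take the form

$$\tilde\theta_{n+1}=\tilde\theta_n-n^{-1}\big(M_n(\tilde\theta_n)+W_n\big).\tag{1.1}$$

Here the $M_n$ are random maps of $\mathbb R^p$ with a common root $\theta$, and the $W_n$ are errors. Albert and Gardner's (1967) estimators for nonlinear regression are an example. Ruppert (1981) studied these generalized Robbins-Monro (GRM) processes when the Jacobians $A_n$ of $M_n$ at $\theta$ fluctuate about a matrix $A$ whose eigenvalues have real parts above $\frac12$. Under assumptions recalled in Section 2, his Theorem 3.1 gives an $\varepsilon>0$ such that, almost surely,

$$n^{1/2}(\tilde\theta_{n+1}-\theta)=-n^{-1/2}\sum_{k=1}^n (k/n)^{A-I}W_k+O(n^{-\varepsilon}).\tag{1.2}$$

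First order approximations are known in several other settings. For a fixed regression function, Kersting (1977) used sums of independent variables and Ruppert (1982) allowed dependent errors. Zhang (2016) treated martingale errors for all stable $A$, including the case where a random transient term dominates. For linear recursions with random matrices, Kouritzin (1996) and Berger (1997) transferred almost sure invariance principles from the coefficients to the estimates, and Kouritzin and Sadeghi (2015) transferred rates of convergence under heavy tails and long memory.

The higher order results known to us are estimates of moments. Dippon (2004) added quadratic and cubic forms in the errors to the linear approximation of the classical process, and bounded the remainders in mean. Aguech, Moulines and Priouret (2000) expanded linear tracking algorithms in products of centered random matrices. Butyrin, Moulines, Naumov and Samsonov (2026) use that expansion with decreasing gains and bounded iid coefficients. Our terms are built in the same way. The difficulty in Ruppert's setting is that only second moments are available, and nothing is assumed about the joint law of $\{A_n\}$ and $\{W_n\}$. The higher terms need not even be integrable.

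In this paper (1.2) is extended to an almost sure expansion of any order $m$ for which $M_n$ is smooth enough. The basic result, Theorem 3.1, concerns a single sample path. Theorem 3.2 assumes maximal inequalities weaker than Ruppert's and either $A=I$ or a nonresonance condition on $A$. It bounds the remainder after $m$ terms by a multiple of

$$\Big(\frac{\psi(n)}{n}\Big)^{(m+1)/2}(\log n)^{\lfloor (m+1)/2\rfloor}\tag{1.3}$$

whenever $\psi$ is nondecreasing and slowly varying and $\sum 1/(n\psi(n))<\infty$. Theorem 3.3 shows that this series test is exact for the class, at every order. For example, let $A=I$ and let the Taylor remainder of $M_n$ be quadratic. Then the error in (1.2) is

$$O\big(n^{-1/2}(\log n)^2(\log\log n)^{1+\varepsilon}\big)$$

for every $\varepsilon>0$, and Ruppert's assumptions do not give this with $\varepsilon=0$. Corollary 3.1 removes the restrictions on the spectrum of $A$ other than stability, and admits heavy tails and long memory, at the price of an arbitrarily small loss in the exponent. Like Ruppert, we assume consistency throughout.

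The proof rests on a bound for iterated sums, Lemma 3.1. Its first step is a pathwise form of estimates of Lewko and Lewko (2012) and Lyons and Yang (2011) for orthogonal series. Its second step is a discrete version of the extension theorem of Lyons (1998). The third step uses the change of variables familiar from the method of averaging, and produces the integer part in (1.3). The example in Theorem 3.3 joins independent blocks, as in the classical counterexamples for orthogonal series, and exploits the logarithmic growth of the triangular part of Hilbert's matrix.

**2. Notation and assumptions.** Vectors carry the Euclidean norm, and linear and multilinear maps the operator norm. We write $\lambda_*$ for the least real part of an eigenvalue of $A$. We put $t^A=\exp(A\log t)$ for $t>0$, and $0^A=0$. The relation $X_n\ll Y_n$ means that almost surely $\|X_n\|\le KY_n$ for all large $n$. The factor $K$ is finite, may be random in pathwise bounds, and may change from line to line.

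An *interval* is a finite set of consecutive positive integers. It is *dyadic* if it has the form $[i2^h,(i+1)2^h)$. The interval $\Lambda_\ell=[2^\ell,2^{\ell+1})$ is the $\ell$th *block*, and $N$ always stands for $2^\ell$. For a sequence $X=\{X_k\}$ define

$$\operatorname{osc}(X;T)=\max_{T'\subset T}\Big\|\sum_{k\in T'}X_k\Big\|,\qquad \mathcal E_\ell(X)=\sum_{J\subset\Lambda_\ell}\operatorname{osc}(X;J)^2,$$

where $T'$ ranges over intervals and $J$ over dyadic intervals.

The assumptions are as follows. Each result uses only some of them.

H1. The process satisfies (1.1), and $\tilde\theta_n\to\theta$.

H2. There are an integer $m\ge1$, a number $\delta\in(0,1]$, random $i$-linear maps $A_n^{(i)}$ and random variables $B_n$ such that

$$\Big\|M_n(\theta+x)-\sum_{i=1}^mA_n^{(i)}[x,\dots,x]\Big\|\le B_n\|x\|^{m+\delta}$$

for all $n$ and all $x$ in a fixed neighborhood of $0$. Moreover $\|A_n^{(i)}\|\le B_n$ for $2\le i\le m$, and $\sum_{k\le n}B_k\ll n$. We write $A_n=A_n^{(1)}$ and $\tilde A_n=A_n-A$, where $A$ is a nonrandom matrix with $\lambda_*>0$.

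H3. There are positive functions $\alpha,\beta,L$, regularly varying with indices $-a,-b,0$, such that $\beta\le\alpha$, $L\ge1$, $0<a<1$, $b<\lambda_*$, and

$$\operatorname{osc}(\tilde A;\Lambda_\ell)\ll N\alpha(N),\qquad \mathcal E_\ell(\tilde A)\ll N^2\alpha(N)^2L(N),$$
$$\operatorname{osc}(W;\Lambda_\ell)\ll N\beta(N),\qquad \mathcal E_\ell(W)\ll N^2\beta(N)^2L(N).$$

H4. We have $\lambda_*>\frac12$, and there is a constant $C$ such that, for all dyadic $J$,

$$E\{\operatorname{osc}(\tilde A;J)^2+\operatorname{osc}(W;J)^2\}\le C|J|.$$

To define the expansion, let

$$\kappa_n=A_n-n\{I-(1-1/n)^A\}=\tilde A_n+O(1/n).\tag{2.1}$$

If $A=I$, then $\kappa_n=\tilde A_n$. Given vectors $z_1,z_2,\dots$, put $U_1^{(j)}=0$ and

$$U_{n+1}^{(j)}=n^{-A}z_j-n^{-1}\sum_{k=1}^n(k/n)^{A-I}F_k^{(j)},\tag{2.2}$$

where $F_k^{(1)}=W_k$ and, for $j\ge2$,

$$F_k^{(j)}=\kappa_kU_k^{(j-1)}+\sum_{i=2}^j\ \sum_{j_1+\dots+j_i=j}A_k^{(i)}[U_k^{(j_1)},\dots,U_k^{(j_i)}].$$

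The remainder after $j\ge0$ terms is

$$R_n^{(j)}=\tilde\theta_n-\theta-U_n^{(1)}-\dots-U_n^{(j)}.$$

When $z_1=0$, the error in (1.2) is $n^{1/2}R_{n+1}^{(1)}$.

REMARKS. Ruppert's assumptions A1 to A7 consist of H1, a first order Taylor bound as in H2, the inequality $\lambda_*>\frac12$, and the following three conditions.

R1. The series $\sum k^{-1}\tilde A_k$ and $\sum k^{-1/2-\varepsilon}W_k$ converge for all $\varepsilon>0$, and $\sup_nE(\|A_n\|^2+B_n^2)<\infty$.

R2. For $X_k=\|\tilde A_k\|$ and for $X_k=B_k$, there is a constant $C$ with $\lim_{s\to\infty}\sup_{t\ge s}\sum_{k=s}^tk^{-1}(X_k-C)\le0$.

R3. There is a constant $C$ such that, for $s<t$, real $c$ and nonrandom matrices with $\|Q_k\|\le1$,

$$E\max_{u\le t}\Big\|\sum_{k=s}^uk^cQ_k\tilde A_k\Big\|^2\le C\sum_{k=s}^tk^{2c},\qquad E\max_{u\le t}\Big\|\sum_{k=s}^uk^{-1}W_k\Big\|^2\le C\sum_{k=s}^tk^{-2}.$$

Condition R2 implies $\sum_{k\le n}B_k\ll n$. Condition R3 implies the inequality in H4: take $c=0$ and $Q_k$ constant in the first part, and sum by parts in the second. Thus A1 to A7 imply H1, H2 with $m=1$, and H4. We do not need R1 or the condition on $\|\tilde A_k\|$ in R2.

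Our arguments are pathwise. If the convergence in H1 is not known, the upper bounds below hold almost surely on the event $\{\tilde\theta_n\to\theta\}$. The vectors $z_j$ may depend on the whole path.

**3. Main results.** For square matrices $X_k$ and an interval $T$, put $X_T^{(0)}=I$ and

$$X_T^{(j)}=\sum_{k_1<\dots<k_j\ \text{in}\ T}X_{k_j}\cdots X_{k_1}.$$

LEMMA 3.1. *For every interval $T\subset\Lambda_\ell$,*

$$\|X_T^{(2)}\|\le25\,\mathcal E_\ell(X).\tag{3.1}$$

*If $\operatorname{osc}(X;\Lambda_\ell)\le\sigma$ and $\mathcal E_\ell(X)\le L\sigma^2$, with $\sigma>0$ and $L\ge1$, then*

$$\|X_T^{(j)}\|\le K_j\,\sigma^jL^{\lfloor j/2\rfloor},\tag{3.2}$$

*where $K_j$ depends only on $j$.*

PROOF. For dyadic $J\subset\Lambda_\ell$, let $J^*$ be the set of points of $\Lambda_\ell$ within distance $2|J|$ of $J$. Define

$$\omega(T)=\sum_{J\subset T,\ J\text{ dyadic}}\operatorname{osc}(X;J^*)^2.$$

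This function is monotone, and it is superadditive over disjoint intervals. Each $J^*$ is a union of at most five dyadic intervals of length $|J|$, and each such interval is used at most five times. Hence $\omega(\Lambda_\ell)\le25\mathcal E_\ell(X)$.

*Step 1.* Let $J$ be a longest dyadic subinterval of $T$. Then $T\subset J^*$. Otherwise $T$ would contain three consecutive dyadic intervals of length $|J|$, and two of them would form a longer one. Therefore $\|X_T^{(1)}\|^2\le\omega(T)$.

We show by induction on $|T|$ that $\|X_T^{(2)}\|\le\omega(T)$. If $|J|=1$, then $|T|\le2$ and the claim is immediate. Otherwise cut $T$ at the middle of $J$ into a left part $T'$ and a right part $T''$. Then

$$X_T^{(2)}=X_{T'}^{(2)}+X_{T''}^{(2)}+X_{T''}^{(1)}X_{T'}^{(1)}.$$

Neither part contains $J$, so the norm is at most $\omega(T')+\omega(T'')+\operatorname{osc}(X;J^*)^2\le\omega(T)$. This proves (3.1).

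*Step 2.* We show that $\|X_T^{(j)}\|\le c_j\omega(T)^{j/2}$ for constants $c_j\ge1$. The cases $j\le2$ are settled, with $c_j=1$. Let $j\ge3$, assume the result for lower orders, and use induction on $|T|$. We may suppose that $\omega(T)>0$.

Let $u$ be the first point of $T$ with $\omega(T\cap[1,u])>\omega(T)/2$. The parts $T'$ and $T''$ strictly before and after $u$ both have $\omega\le\omega(T)/2$. The polynomials $\Pi_T(s)=\sum_is^iX_T^{(i)}$ satisfy

$$\Pi_T(s)=\Pi_{T''}(s)(I+sX_u)\Pi_{T'}(s).$$

Comparing coefficients of $s^j$ gives

$$\|X_T^{(j)}\|\le\|X_{T'}^{(j)}\|+\|X_{T''}^{(j)}\|+c_j'\omega(T)^{j/2}\le(2^{1-j/2}c_j+c_j')\,\omega(T)^{j/2},$$

where $c_j'\ge1$ depends only on $c_0,\dots,c_{j-1}$. The choice $c_j=c_j'/(1-2^{1-j/2})$ closes the induction.

*Step 3.* Starting at the left end of $T$, remove the longest interval, possibly empty, with $\omega\le\sigma^2$. Then remove the next point, and repeat. Each interval together with the point following it has $\omega>\sigma^2$. By superadditivity we obtain a partition of $T$ into consecutive cells $T_1,\dots,T_h$ with $h\le50L+1$. Every cell is a single point or has $\omega\le\sigma^2$, so $\|X_{T_i}^{(j)}\|\le c_j\sigma^j$.

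Let $S_i$ be the sum of the $X_k$ over the first $i$ cells, so that $S_0=0$ and $\|S_i\|\le\sigma$. Define

$$\Theta_i(s)=e^{-sS_i}\,\Pi_{T_i}(s)\,e^{sS_{i-1}}.$$

This power series has constant term $I$ and no linear term. Its coefficient of $s^j$ is bounded by $\sigma^j$ times a constant depending only on $j$. Furthermore,

$$\Pi_T(s)=e^{sS_h}\,\Theta_h(s)\cdots\Theta_1(s).$$

In a term contributing to the coefficient of $s^j$, at most $\lfloor j/2\rfloor$ of the $\Theta_i$ supply a factor other than their constant term. The number of such terms is at most a constant times $h^{\lfloor j/2\rfloor}$, and (3.2) follows. □

LEMMA 3.2. *Let $y_{\ell+1}=2^{-A}y_\ell+f_\ell$, where $f_\ell\ll r_\ell$, $r_\ell>0$ and $r_{\ell+1}/r_\ell\to2^{-\gamma}$. If no eigenvalue of $A$ has real part $\gamma$, then $y_\ell-2^{-\ell A}z\ll r_\ell$ for some $z$. If $\gamma<\lambda_*$, one can take $z=0$.*

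PROOF. We treat separately the two invariant subspaces belonging to the eigenvalues with real parts above and below $\gamma$.

On the first, for some $\varepsilon>0$, we have $\|2^{-iA}\|\le K2^{-i(\gamma+2\varepsilon)}$ and $r_{\ell-i}\le K2^{i(\gamma+\varepsilon)}r_\ell$. Iterating the recursion gives $y_\ell\ll r_\ell$.

On the second, $\|2^{iA}\|\le K2^{i(\gamma-2\varepsilon)}$ and $r_{\ell+i}\le K2^{-i(\gamma-\varepsilon)}r_\ell$. Hence $y_\ell^*=-\sum_{i\ge\ell}2^{(i+1-\ell)A}f_i$ converges, solves the recursion, and is $\ll r_\ell$. The difference $y_\ell-y_\ell^*$ has the form $2^{-\ell A}z$. □

Under H3 define

$$\mu_i=\alpha^iL^{\lfloor i/2\rfloor},\qquad \varrho_j=\beta\alpha^{j-1}L^{\lfloor j/2\rfloor}.$$

These functions satisfy $\mu_i\to0$ for $i\ge1$, and

$$\mu_i\varrho_j\le\varrho_{i+j},\qquad \varrho_i\varrho_j\le\varrho_{i+j},\qquad \varrho_{j+1}=o(\varrho_j).\tag{3.3}$$

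Let $\gamma_j=b+ja$ for $1\le j<m$, and let $\gamma_m=\min\{b+ma,(m+\delta)b\}$.

THEOREM 3.1. *Assume* H1 *to* H3, *and suppose that no eigenvalue of $A$ has its real part in $\{\gamma_1,\dots,\gamma_m\}$. Then there are random vectors $z_1,\dots,z_m$ such that $U_n^{(j)}\ll\varrho_j(n)$ for $j\le m$, and*

$$R_n^{(m)}\ll\beta(n)\alpha(n)^mL(n)^{\lfloor(m+1)/2\rfloor}+\beta(n)^{m+\delta}.$$

*One can take $z_j=0$ whenever $\gamma_j<\lambda_*$.*

PROOF. Translate so that $\theta=0$, and write $x_n=\tilde\theta_n=R_n^{(0)}$. For $1\le j\le m$ put

$$g_n^{(j)}=M_n(x_n)-A_nx_n-\sum_{i=2}^j\ \sum_{j_1+\dots+j_i\le j}A_n^{(i)}[U_n^{(j_1)},\dots,U_n^{(j_i)}].$$

This vector does not involve $z_j$. For $n\ge2$, (2.2) gives $U_{n+1}^{(j)}=(1-1/n)^AU_n^{(j)}-n^{-1}F_n^{(j)}$. With (1.1) and (2.1), this yields

$$\begin{aligned}R_{n+1}^{(0)}&=(1-1/n)^AR_n^{(0)}-n^{-1}(\kappa_nR_n^{(0)}+g_n^{(1)}+W_n),\\ R_{n+1}^{(j)}&=(1-1/n)^AR_n^{(j)}-n^{-1}(\kappa_nR_n^{(j-1)}+g_n^{(j)}),\qquad j\ge1.\end{aligned}\tag{3.4}$$

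*Step 1: reduction to one block.* Fix a large $\ell$. The functions $\alpha,\beta,L,\mu_i,\varrho_j$ are of constant order on $[N,2N]$, and are evaluated at $N$ when no argument is shown. All bounds are uniform over the points and subintervals of the block. For $N\le k\le2N$ let $G_k=((k-1)/N)^A$, and define

$$v_k^{(j)}=G_kR_k^{(j)},\qquad \Gamma_k=-k^{-1}G_{k+1}\kappa_kG_k^{-1},\qquad w_k=-k^{-1}G_{k+1}W_k.$$

For $j\ge1$ put $h_k^{(j)}=-k^{-1}G_{k+1}g_k^{(j)}$. For $j\le0$ put $v_k^{(j)}=v_k^{(0)}$ and $h_k^{(j)}=w_k+h_k^{(1)}$. Then (3.4) becomes

$$v_{k+1}^{(j)}=v_k^{(j)}+\Gamma_kv_k^{(j-1)}+h_k^{(j)}$$

for every integer $j\le m$. It follows that, for $q\ge1$ and $N\le t\le2N$,

$$v_t^{(j)}-v_N^{(j)}=\sum_{i=1}^{q-1}\Gamma_{[N,t)}^{(i)}v_N^{(j-i)}+\sum_{i=0}^{q-1}\sum_{k=N}^{t-1}\Gamma_{(k,t)}^{(i)}h_k^{(j-i)}+\sum_{k=N}^{t-1}\Gamma_{(k,t)}^{(q-1)}\Gamma_kv_k^{(j-q)}.\tag{3.5}$$

For $q=1$ this is the summed recursion. To pass from $q$ to $q+1$, insert the summed recursion for $v_k^{(j-q)}$ in the last term and interchange the sums.

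Let $y_\ell^{(j)}=v_N^{(j)}$. Comparing the definitions on adjacent blocks gives

$$y_{\ell+1}^{(j)}=2^{-A}\{y_\ell^{(j)}+v_{2N}^{(j)}-v_N^{(j)}\}.\tag{3.6}$$

*Step 2: the iterated sums.* The weights $N/k$, $G_k$ and $G_k^{-1}$ are bounded and have bounded variation on the block, uniformly in $\ell$. Summation by parts gives

$$\operatorname{osc}(\Gamma;T)\le KN^{-1}\operatorname{osc}(\kappa;T),\qquad \operatorname{osc}(w;T)\le KN^{-1}\operatorname{osc}(W;T).\tag{3.7}$$

The $O(1/n)$ term in (2.1) has bounded oscillation on $\Lambda_\ell$ and bounded $\mathcal E_\ell$. Since $a<1$, the sequence $\kappa$ obeys the bounds that H3 imposes on $\tilde A$. So Lemma 3.1 applies, with $\sigma$ independent of $\ell$, to

$$X_k=\begin{pmatrix}\Gamma_k/\alpha&w_k/\beta\\0&0\end{pmatrix}.$$

Write $w_T^{(j)}=\sum_{k_1<\dots<k_j\text{ in }T}\Gamma_{k_j}\cdots\Gamma_{k_2}w_{k_1}$. For $j\ge1$, the upper blocks of $X_T^{(j)}$ are $\Gamma_T^{(j)}/\alpha^j$ and $w_T^{(j)}/(\beta\alpha^{j-1})$. Hence

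$$\Gamma_T^{(j)}\ll\mu_j,\qquad w_T^{(j)}\ll\varrho_j.\tag{3.8}$$

In (3.5), the $w_k$ enter only through the sums $\sum_k\Gamma_{(k,t)}^{(i)}w_k=w_{[N,t)}^{(i+1)}$.

Now fix $q>m+1+1/a$. By (3.8), the last term of (3.5) is

$$\ll N\mu_{q-1}\alpha\max_k\|v_k^{(j-q)}\|\ll\alpha^m\max_k\|v_k^{(j-q)}\|.\tag{3.9}$$

*Step 3: the bound $x_n\ll\beta(n)$.* By H1 and H2, $\|g_n^{(1)}\|\le o(1)B_n\|x_n\|$ and $\sum_{k\in\Lambda_\ell}k^{-1}B_k\ll1$. So (3.5) with $j=0$ gives

$$\max_t\|v_t^{(0)}-v_N^{(0)}\|\le K\beta+o(1)\max_t\|v_t^{(0)}\|.$$

After absorbing part of the right side, we get

$$\max_t\|v_t^{(0)}-v_N^{(0)}\|\le K\beta+o(1)\|y_\ell^{(0)}\|.\tag{3.10}$$

Choose $b'\in(b,\lambda_*)$. In the norm $\|y\|_*=\sup_{i\ge0}2^{ib'}\|2^{-iA}y\|$, (3.6) and (3.10) give

$$\|y_{\ell+1}^{(0)}\|_*\le(2^{-b'}+o(1))\|y_\ell^{(0)}\|_*+K\beta(2^\ell).$$

Since $\beta(2^{\ell+1})/\beta(2^\ell)\to2^{-b}>2^{-b'}$, we have $y_\ell^{(0)}\ll\beta(2^\ell)$. By (3.10), $R_n^{(0)}\ll\varrho_1(n)$.

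*Step 4: induction.* Put $\varrho_{j+1}^*=\varrho_{j+1}$ for $j<m$, and $\varrho_{m+1}^*=\varrho_{m+1}+\beta^{m+\delta}$. For $j\ge1$, the function $\varrho_{j+1}^*$ is regularly varying with index $-\gamma_j$.

Let $1\le j\le m$, and suppose that $z_1,\dots,z_{j-1}$ have been chosen so that $R_n^{(i)}\ll\varrho_{i+1}(n)$ for $0\le i<j$. Then $U_n^{(i)}=R_n^{(i-1)}-R_n^{(i)}\ll\varrho_i(n)$ for $1\le i<j$. We first show that

$$g_n^{(j)}\ll B_n\varrho_{j+1}^*(n).\tag{3.11}$$

Insert $x_n=U_n^{(1)}+\dots+U_n^{(j-1)}+R_n^{(j-1)}$ in $\sum_{i=2}^mA_n^{(i)}[x_n,\dots,x_n]$. Give $U^{(i)}$ weight $i$, and give $R^{(j-1)}$ weight $j$. The terms of total weight at most $j$ are exactly those subtracted in $g_n^{(j)}$. By (3.3), every other term is $\ll B_n\varrho_{j+1}(n)$. The Taylor remainder is $\ll B_n\beta(n)^{m+\delta}\ll B_n\varrho_{j+1}^*(n)$. This proves (3.11).

The same estimate holds at the earlier stages. Therefore $\sum_{k\in\Lambda_\ell}\|h_k^{(i)}\|\ll\varrho_{i+1}^*$ for $1\le i\le j$. We can now bound each part of (3.5), using (3.3) and (3.8).

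- The $i$th term of the first sum is $\ll\mu_i\varrho_{\max(j-i,0)+1}\ll\varrho_{j+1}$.
- In the second sum, the term $i=0$ is $\ll\varrho_{j+1}^*$. A term with $1\le i<j$ is $\ll\mu_i\varrho_{j-i+1}\le\varrho_{j+1}$.
- A term of the second sum with $i\ge j$ is $\ll\varrho_{i+1}+\mu_i\varrho_2^*\ll\varrho_{j+1}$.
- By (3.9), the last term is $\ll\alpha^m\beta\ll\varrho_{j+1}$.

Thus

$$\max_t\|v_t^{(j)}-v_N^{(j)}\|\ll\varrho_{j+1}^*.\tag{3.12}$$

Changing $z_j$ from $0$ to $z$ subtracts the constant $2^{-\ell A}z$ from $v_k^{(j)}$ throughout the block, and leaves (3.12) unaffected. By (3.6) and Lemma 3.2, we can choose $z_j$ so that $y_\ell^{(j)}\ll\varrho_{j+1}^*$, and $z_j=0$ will do if $\gamma_j<\lambda_*$. Then (3.12) gives $R_n^{(j)}\ll\varrho_{j+1}^*(n)$, which completes the induction. Finally, $U_n^{(m)}=R_n^{(m-1)}-R_n^{(m)}\ll\varrho_m(n)$. □

In the next two theorems, $\psi\ge1$ is nondecreasing and slowly varying.

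THEOREM 3.2. *Assume* H1, H2 *with $\delta=1$, and* H4. *Suppose that either $A=I$, or no eigenvalue of $A$ has its real part in $\{1,\frac32,\dots,\frac{m+1}2\}$. If $\sum1/(n\psi(n))<\infty$, then there are random vectors $z_1,\dots,z_m$ such that*

$$R_n^{(m)}\ll(\psi(n)/n)^{(m+1)/2}(\log n)^{\lfloor(m+1)/2\rfloor}.$$

*One can take $z_j=0$ if $\lambda_*>(j+1)/2$, and $z_1=0$ if $A=I$.*

PROOF. Let $X$ be $\tilde A$ or $W$. By H4, $E\operatorname{osc}(X;\Lambda_\ell)^2\le C2^\ell$ and $E\mathcal E_\ell(X)\le C(\ell+1)2^\ell$. Also $\sum_\ell1/\psi(2^\ell)<\infty$. Taking expectations shows that, almost surely,

$$\sum_{\ell\ge1}\frac{\operatorname{osc}(X;\Lambda_\ell)^2+\ell^{-1}\mathcal E_\ell(X)}{2^\ell\psi(2^\ell)}<\infty.\tag{3.13}$$

So H3 holds with $\alpha(t)=\beta(t)=(\psi(t)/t)^{1/2}$ and $L(t)=\log_2t$ for $t\ge2$. Here $\gamma_j=(j+1)/2$, and Theorem 3.1 gives the result unless $A=I$.

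If $A=I$, the only step of that proof which fails is the use of Lemma 3.2 for $j=1$. For this $j$, every term in (3.5) other than $w^{(2)}_{[N,t)}$ is $\ll\psi(N)/N$. Indeed, each is bounded by a multiple of $\alpha^2$ or of $\varrho_3$. By (3.1) and (3.7),

$$w_T^{(2)}\ll N^{-2}\{\mathcal E_\ell(\tilde A)+\mathcal E_\ell(W)\}.$$

Take $z_1=0$ and sum (3.6). Using (3.13) and the monotonicity of $\psi$, we get

$$2^\ell y_\ell^{(1)}\ll1+\sum_{i<\ell}\Big[\psi(2^i)+2^{-i}\{\mathcal E_i(\tilde A)+\mathcal E_i(W)\}\Big]\ll\ell\,\psi(2^\ell).$$

With (3.12), this gives $R_n^{(1)}\ll\varrho_2(n)$. The induction then continues unchanged, since $\gamma_j>1$ for $j\ge2$. □

We say that a sequence $X$ has *growth exponent* $\eta\in[\frac12,1)$ if there are $r\in[1/\eta,2]$ and $C$ such that

$$E\Big\|\sum_{k\in J}X_k\Big\|^r\le C|J|^{r\eta}\quad\text{for all dyadic }J.$$

This condition involves no maximal inequality, and for $\eta>\frac12$ it permits infinite variance.

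COROLLARY 3.1. *Assume* H1 *and* H2, *and let $\tilde A$ and $W$ have growth exponents $\eta_A$ and $\eta_W$. Put $b_0=\min\{1-\eta_W,\lambda_*\}$ and $a_0=\min\{1-\eta_A,b_0\}$. For every*

$$\gamma<\min\{b_0+ma_0,\ (m+\delta)b_0\},$$

*the $z_j$ can be chosen so that $R_n^{(m)}\ll n^{-\gamma}$. In particular, if $m=1$, $\eta_W=\frac12$ and $\lambda_*>\frac12$, then* (1.2) *holds for every*

$$\varepsilon<\min\{1-\eta_A,\ \delta/2,\ \lambda_*-\tfrac12\}.$$

PROOF. Let $X$ have growth exponent $\eta$, and let $J\subset\Lambda_\ell$ be dyadic. Any subinterval of $J$ is a disjoint union of dyadic intervals, at most two of each length. Hence

$$\operatorname{osc}(X;J)\le2\sum_h\Big(\sum_{J'\subset J,\ |J'|=2^h}\Big\|\sum_{k\in J'}X_k\Big\|^r\Big)^{1/r},$$

where $J'$ is dyadic. Since $r\eta\ge1$, this gives $E\operatorname{osc}(X;J)^r\le K(\ell+1)^r|J|^{r\eta}$. Since $r\le2$, it follows that

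$$E\,\mathcal E_\ell(X)^{r/2}\le K(\ell+1)^{r+1}2^{\ell r\eta}.$$

By the Borel-Cantelli lemma, $\operatorname{osc}(X;\Lambda_\ell)\le\mathcal E_\ell(X)^{1/2}\ll N^{\eta'}$ for every $\eta'>\eta$.

Thus H3 holds with $L=1$, $\alpha(t)=t^{-a}$ and $\beta(t)=t^{-b}$, whenever $0<a<a_0$ and $a<b<b_0$. The spectral condition of Theorem 3.1 excludes only finitely many lines in the $(a,b)$ plane. Choose $(a,b)$ off these lines and close to $(a_0,b_0)$. For the last assertion, note that $n^{-A}z_1\ll n^{-\lambda}$ for every $\lambda<\lambda_*$. □

The case $\eta_A=\eta_W=\frac12$ contains Ruppert's theorem. Two scalar examples show that his assumptions allow no larger exponents. In both, $\theta=0$ and $\kappa_n=0$ for $n\ge2$, and H4 and R1 to R3 hold.

First take $W_n=0$, $M_n$ linear and $\tilde\theta_2\ne0$. Then $\tilde\theta_{n+1}=n^{-A}\tilde\theta_2$, so (1.2) fails for $\varepsilon>\lambda_*-\frac12$.

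Next take $M_n(x)=A_nx+|x|^{m+\delta}$ and $\tilde\theta_n=n^{-1/2}$, and let (1.1) define $W_n=O(n^{-1/2})$. By (3.4), $v_{2N}^{(m)}-v_N^{(m)}$ has exact order $N^{-(m+\delta)/2}$, whatever the $z_j$. So the exponent $(m+\delta)/2$ cannot be increased.

We now show that the series test in Theorem 3.2 is exact.

THEOREM 3.3. *Suppose that $\sum1/(n\psi(n))=\infty$. Let $m\ge1$ and $\lambda>(m+1)/2$, or let $m=1$ and $\lambda>\frac12$. There is a process in $\mathbb R^{m+1}$, with linear $M_n$ and $A=\lambda I$, which satisfies* H1, H2, H4 *and* R1 *to* R3, *and for which almost surely*

$$\limsup_{n\to\infty}\frac{\|R_n^{(m)}\|}{(\psi(n)/n)^{(m+1)/2}(\log n)^{\lfloor(m+1)/2\rfloor}}=\infty$$

*for every choice of $z_1,\dots,z_m$.*

PROOF. *Step 1: construction.* Put $d=m+1$. Let $D_\ell$ be the least power of 2 that is at least $\psi(2^\ell)\sum_{i=1}^\ell1/\psi(2^i)$. Then $D_\ell/\psi(2^\ell)\to\infty$, and $\sum1/D_\ell=\infty$ by the Abel-Dini theorem. Also $D_\ell\le2^{\ell/2}$ for all $\ell$ beyond some $\ell_0\ge1$.

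Set $\kappa_k=0$ and $W_k=0$ on the blocks with $\ell\le\ell_0$. The later blocks are constructed independently of one another, as follows. Write $D=D_\ell$, and divide $\Lambda_\ell$ into $\nu=N/D$ consecutive *runs* of length $D$. Let $u(k)$ be the number of the run containing $k$. Take three independent objects:

- a variable $\chi$ with $P(\chi=1)=1/D=1-P(\chi=0)$;
- a symmetric random sign $\varsigma$;
- a family of vectors $\xi^{(1)},\dots,\xi^{(d)}$ in $\mathbb R^\nu$.

To define the family, group the indices into pairs $(d-1,d),(d-3,d-2),\dots$. If $d$ is odd, let every coordinate of the unpaired vector $\xi^{(1)}$ equal $\nu^{-1/2}$. Different pairs are independent. In a pair $(i,i+1)$ the two vectors are jointly Gaussian, each is standard normal, and

$$E\,\xi_u^{(i)}\xi_{u'}^{(i+1)}=\frac1{\pi(u'-u)}\quad(u\ne u'),\qquad E\,\xi_u^{(i)}\xi_u^{(i+1)}=0.$$

Such a pair exists because this cross-covariance matrix has norm at most 1, by Hilbert's inequality (Hardy, Littlewood and Pólya (1952, Chapter VIII)).

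With $e_1,\dots,e_d$ the standard basis, put

$$W_k=\chi\varsigma\,\xi_{u(k)}^{(1)}e_1,\qquad \kappa_k=\chi\sum_{i=2}^d\xi_{u(k)}^{(i)}\,e_ie_{i-1}'.$$

Define $A_k$ by (2.1). Let $M_k(x)=A_kx$, $B_k=0$ and $\tilde\theta_1=\theta=0$.

*Step 2: the assumptions.* Suppose that a scalar sequence $X_k$ takes the values $\zeta_1,\zeta_2,\dots$ on consecutive intervals, where the $\zeta_i$ are martingale differences. Let $n(k)$ be the length of the interval containing $k$. For constants $c_k$,

$$E\max_{u\le t}\Big|\sum_{k=s}^uc_kX_k\Big|^2\le9\sum_{k=s}^tc_k^2\,n(k)\,EX_k^2.\tag{3.14}$$

To see this, apply Doob's inequality to the sums over completed intervals. Bound the square of the remaining piece by the sum, over all the intervals, of $\zeta_i^2(\sum|c_k|)^2$. Then use the Cauchy-Schwarz inequality within each interval.

Each entry of $\kappa_k$ and of $W_k$, taken by itself, is such a sequence with $n(k)EX_k^2\le1$. The intervals are the runs, except that for $W$ with $d$ odd they are the blocks. The deterministic term $\tilde A_k-\kappa_k=O(1/k)$ is handled by the Cauchy-Schwarz inequality. Thus (3.14) gives R1 and R3, and hence H4.

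For R2, note that $\|\tilde A_k\|\le O(1/k)+\sum_{i\ge2}|\xi_{u(k)}^{(i)}|$. Apply (3.14) to $X_k=|\xi_{u(k)}^{(i)}|-E|\xi_{u(k)}^{(i)}|$, with $c_k=1/k$ and $n(k)\le k^{1/2}$. It shows that $\sum k^{-1}X_k$ converges, and R2 follows.

As in the proof of Theorem 3.2, H4 implies H3. Step 3 of the proof of Theorem 3.1 used the convergence of $\tilde\theta_n$ only to bound $g_n^{(1)}$, which vanishes here. So that step shows that $\tilde\theta_n\to0$, and H1 holds.

*Step 3: the lower bound.* First let all $z_j=0$. Define $U^{(d)}$ by (2.2), with $F_k^{(d)}=\kappa_kU_k^{(m)}$. Each $U_k^{(j)}$ is a multiple of $e_j$, and $\kappa_ke_d=0$. Hence $\tilde\theta_k=\sum_{j\le d}U_k^{(j)}$ and $R_k^{(m)}=U_k^{(d)}$.

Put $V_k^{(j)}=(k-1)^\lambda e_j'U_k^{(j)}$. On a block with $\chi=1$,

$$V_{k+1}^{(1)}-V_k^{(1)}=-k^{\lambda-1}\varsigma\,\xi_{u(k)}^{(1)},\qquad V_{k+1}^{(j)}-V_k^{(j)}=-\frac{k^{\lambda-1}}{(k-1)^\lambda}\,\xi_{u(k)}^{(j)}V_k^{(j-1)}\quad(j\ge2).$$

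Therefore

$$V_{2N}^{(d)}-V_N^{(d)}=(-1)^d\varsigma Y+Y',$$

where $Y'$ depends only on the earlier blocks and the $\xi^{(i)}$, and

$$Y=\sum_{k_1<\dots<k_d\text{ in }\Lambda_\ell}c(k_1,\dots,k_d)\prod_{i=1}^d\xi_{u(k_i)}^{(i)}.$$

The weights are nonrandom and at least $K^{-1}N^{\lambda-d}$. In this step $K$ is nonrandom.

Every term of $Y$ has nonnegative expectation. Divide the runs into $d$ consecutive groups of at least $\lfloor\nu/d\rfloor$ runs each. Keep only those terms in which the unpaired index, if there is one, and the successive pairs lie in successive groups. For large $\ell$, each pair contributes a factor of at least

$$D^2\sum_{1\le u<u'\le\lfloor\nu/d\rfloor}\frac1{\pi(u'-u)}\ge K^{-1}D^2\nu\log\nu\ge K^{-1}DN\ell.$$

The unpaired index contributes at least $D\lfloor\nu/d\rfloor\nu^{-1/2}\ge K^{-1}(DN)^{1/2}$. Thus

$$EY\ge K^{-1}N^\lambda(D/N)^{d/2}\ell^{\lfloor d/2\rfloor}.\tag{3.15}$$

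A polynomial of degree at most $d$ in jointly Gaussian variables satisfies $EY^4\le9^d(EY^2)^2$ (Janson (1997, Theorem 5.10)). The Paley-Zygmund inequality, applied to $Y^2$, then gives

$$P(|Y|\ge EY/2)\ge\tfrac9{16}\,9^{-d}.$$

At least one value of $\varsigma$ makes $|(-1)^d\varsigma Y+Y'|\ge|Y|$. So, given the earlier blocks, the event

$$|V_{2N}^{(d)}-V_N^{(d)}|\ge EY/2\tag{3.16}$$

has conditional probability at least $K^{-1}/D_\ell$. By Lévy's conditional Borel-Cantelli lemma, it occurs infinitely often. Whenever it occurs, (3.15) shows that

$$\|R_n^{(m)}\|\ge K^{-1}(D_\ell/N)^{d/2}\ell^{\lfloor d/2\rfloor}$$

for $n=N$ or $n=2N$. Since $D_\ell/\psi(2^\ell)\to\infty$, the assertion follows when all $z_j=0$.

*Step 4: other choices of the $z_j$.* If $m=1$, then $z_1$ changes $(k-1)^\lambda R_k^{(1)}$ by a constant, which does not affect the increment in (3.16).

Now let $\lambda>d/2$. Since $A$ is scalar, the definition of $\Gamma_k$ does not involve $N$. The change in $(k-1)^\lambda R_k^{(m)}$ is a finite sum of terms $-\Gamma_{[2,k)}^{(i)}z_j$. These are bounded in $k$. Indeed, the polynomial $\sum_is^i\Gamma_{[2,k)}^{(i)}$ is a product over blocks, and by (3.8) the nonconstant coefficients of each fixed degree in the factors are summable over $\ell$. So $R_n^{(m)}$ changes by $O(n^{-\lambda})$, which is negligible. □

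Theorem 3.3 concerns the class of processes as a whole, and a particular model may have a smaller remainder. For resonant matrices other than $I$, we have only the bound of Corollary 3.1, and have not determined the logarithmic factors.

**4. Applications.** Suppose that $\{\xi_n\}$ is strictly stationary and that

$$\tilde\theta_{n+1}=\tilde\theta_n-n^{-1}\Psi(\tilde\theta_n,\xi_n),\qquad E\Psi(\theta,\xi_1)=0.$$

Put $W_n=\Psi(\theta,\xi_n)$, $M_n=\Psi(\cdot,\xi_n)-W_n$ and $A=E\nabla\Psi(\theta,\xi_1)$, and assume $\lambda_*>0$. Let $\Psi(\cdot,\xi)$ be $m+1$ times continuously differentiable near $\theta$, with the derivatives of orders $2$ to $m+1$ dominated there by an integrable function of $\xi$. Then H2 holds with $\delta=1$, by Taylor's theorem and the ergodic theorem.

If the entries of $W_n$ and $A_n$ are square integrable with absolutely summable autocovariances, both growth exponents can be taken to be $\frac12$. If the autocovariances are $O(k^{-\tau})$ with $0<\tau<1$, they can be taken to be $1-\tau/2$. In either case Corollary 3.1 gives the expansion of order $m$ on the event $\{\tilde\theta_n\to\theta\}$, without any mixing condition. We consider versions of Ruppert's two examples.

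ROBUST ESTIMATION OF AN AUTOREGRESSION.

Let $Y_n=Z_n'\theta+u_n$ be a causal stationary autoregression, with $Z_n=(Y_{n-1},\dots,Y_{n-p})'$ and iid innovations of mean zero and finite variance. Consider

$$\tilde\theta_{n+1}=\tilde\theta_n-n^{-1}\phi(Z_n'\tilde\theta_n-Y_n)\,g(Z_n)DZ_n.$$

Assume that $\phi$ and its first two derivatives are bounded and continuous, and that $E\phi(-u_1)=0$. Assume also that $g(z)z$ is bounded and $g(z)zz'$ is Lipschitz, as happens for $g(z)=(1+\|z\|)^{-1}$. Put $c=E\dot\phi(-u_1)$, $S_n=g(Z_n)Z_nZ_n'$ and $S=ES_n$. Suppose that $cS$ is invertible, and take the optimal gain $D=(cS)^{-1}$. Then $A=I$.

The second derivative of the update is bounded by $K\|Z_n\|^2$, so H2 holds with $m=\delta=1$. The errors $W_n$ are bounded martingale differences, and

$$\tilde A_n=(\dot\phi(-u_n)-c)DS_n+cD(S_n-S).$$

The first term is a square integrable martingale difference. For the second, let $\mathcal F_n=\sigma(u_k:k\le n)$ and write

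$$S_n-S=\sum_{i\ge1}\{E(S_n\mid\mathcal F_{n-i})-E(S_n\mid\mathcal F_{n-i-1})\}.$$

For fixed $i$ the summands are martingale differences in $n$. By the Lipschitz condition, their $L^2$ norms decrease geometrically in $i$. Doob's inequality now gives H4. By Theorem 3.2, on the event of consistency,

$$\tilde\theta_{n+1}-\theta=-n^{-1}(cS)^{-1}\sum_{k=1}^n\phi(-u_k)g(Z_k)Z_k+O\big(n^{-1}(\log n)^2(\log\log n)^{1+\varepsilon}\big)$$

for every $\varepsilon>0$. We require a smoother score $\phi$ than Ruppert does, but the innovations need neither a density nor a fourth moment.

NONLINEAR REGRESSION AND ESTIMATED GAINS.

Now let the gain matrix be estimated along with the parameter:

$$\tilde\vartheta_{n+1}=\tilde\vartheta_n-n^{-1}\tilde H_n^{-1}\Psi(\tilde\vartheta_n,\xi_n),\qquad \tilde H_{n+1}=\tilde H_n-n^{-1}\{\tilde H_n-\Phi(\tilde\vartheta_n,\xi_n)\}.$$

A generalized inverse is used when $\tilde H_n$ is singular. For the regression model $Y=F(v,\vartheta)+e$, with $h=\nabla_\vartheta F$, the choice $\Psi=(F-Y)h$ and $\Phi=hh'$ gives a recursion of Albert and Gardner's type. The choice $\Phi=\nabla\Psi$ gives a recursive Newton method.

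Assume that $E\Psi(\vartheta,\xi_1)=0$, and that $H=E\nabla\Psi(\vartheta,\xi_1)=E\Phi(\vartheta,\xi_1)$ is invertible. Let $\Psi$ and $\Phi$ be twice continuously differentiable near $\vartheta$, with the derivatives of orders $0$ to $2$ dominated there by an integrable function. Finally, let the entries of $\Psi$, $\nabla\Psi$, $\Phi$ and $\nabla\Phi$ at $\vartheta$ be square integrable with absolutely summable autocovariances.

The pair $(\tilde\vartheta_n,\tilde H_n)$ is then a GRM process with

$$W_n=\begin{pmatrix}H^{-1}\Psi(\vartheta,\xi_n)\\H-\Phi(\vartheta,\xi_n)\end{pmatrix},\qquad A=\begin{pmatrix}I&0\\-E\nabla\Phi(\vartheta,\xi_1)&I\end{pmatrix}.$$

Here $\lambda_*=1$, both growth exponents are $\frac12$, and the first block row of $t^{A-I}$ is $(I,0)$. By Corollary 3.1, on the event that $(\tilde\vartheta_n,\tilde H_n)\to(\vartheta,H)$,

$$n^{1/2}(\tilde\vartheta_{n+1}-\vartheta)=-n^{-1/2}H^{-1}\sum_{k=1}^n\Psi(\vartheta,\xi_k)+O(n^{-\varepsilon})\quad\text{for every }\varepsilon<\tfrac12.$$

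**REFERENCES**

AGUECH, R., MOULINES, E. and PRIOURET, P. (2000). On a perturbation approach for the analysis of stochastic tracking algorithms. *SIAM J. Control Optim.* 39 872-899.

ALBERT, A.E. and GARDNER, L.A., JR. (1967). *Stochastic Approximation and Nonlinear Regression.* M.I.T. Press, Cambridge, Mass.

BERGER, E. (1997). An almost sure invariance principle for stochastic approximation procedures in linear filtering theory. *Ann. Appl. Probab.* 7 444-459.

BUTYRIN, B., MOULINES, E., NAUMOV, A. and SAMSONOV, S. (2026). Sharp Gaussian approximation for Polyak-Ruppert averaged linear stochastic approximation. arXiv:2611.15442.

DIPPON, J. (2004). Higher order representations of the Robbins-Monro process. *J. Multivariate Anal.* 90 301-326.

HARDY, G.H., LITTLEWOOD, J.E. and PÓLYA, G. (1952). *Inequalities*, 2nd ed. Cambridge University Press.

JANSON, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

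KERSTING, G. (1977). Almost sure approximation of the Robbins-Monro process by sums of independent random variables. *Ann. Probab.* 5 954-965.

KOURITZIN, M.A. (1996). On the interrelation of almost sure invariance principles for certain stochastic adaptive algorithms and for partial sums of random variables. *J. Theoret. Probab.* 9 811-840.

KOURITZIN, M.A. and SADEGHI, S. (2015). Convergence rates and decoupling in linear stochastic approximation algorithms. arXiv:1501.02414.

LEWKO, A. and LEWKO, M. (2012). Estimates for the square variation of partial sums of Fourier series and their rearrangements. *J. Funct. Anal.* 262 2561-2607.

LYONS, T.J. (1998). Differential equations driven by rough signals. *Rev. Mat. Iberoamericana* 14 215-310.

LYONS, T.J. and YANG, D. (2011). The partial sum process of orthogonal expansions as geometric rough process with Fourier series as an example: an improvement of Menshov-Rademacher theorem. arXiv:1109.1072.

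ROBBINS, H. and MONRO, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* 22 400-407.

RUPPERT, D. (1981). A representation theorem for generalized Robbins-Monro processes and applications. Technical report, Department of Statistics, University of North Carolina, Chapel Hill.

RUPPERT, D. (1982). Almost sure approximations to the Robbins-Monro and Kiefer-Wolfowitz processes with dependent noise. *Ann. Probab.* 10 178-187.

ZHANG, L.-X. (2016). Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. arXiv:1602.05708.
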